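# Cyclic Smoothing Approach to Asymptotically Stationary Nash Equilibria of Equilibrium Problems with Shared P-Matrix Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study equilibrium problems with equilibrium constraints whose players have continuously differentiable costs and closed convex strategy sets, and share a parametric P-matrix linear complementarity system. Under a consistency hypothesis on partial Jacobians, Hu and Fukushima proved that stationary points of smoothed games accumulate at Clarke stationary Nash equilibria. Without that hypothesis such equilibria need not exist. We replace the smoothed game by a fixed point problem in which each player runs through finitely many smoothed problems in cyclic order. This problem is solvable when the strategy sets are bounded. For almost every choice of auxiliary directions and an explicit parameter rule, every accumulation point of its solutions is asymptotically stationary. This means that it satisfies the first-order conditions with limits of partial Clarke gradients, and no convex hull of these limits is formed. The point is Clarke stationary under the earlier hypothesis. It is Bouligand stationary, without that hypothesis, if the reduced costs are regular in the players' own variables near it. A variant of the method shows that asymptotically stationary equilibria exist in every finite-dimensional game with locally Lipschitz costs and nonempty compact convex strategy sets.

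**keywords:** Equilibrium problem with equilibrium constraints, Nash equilibrium problem, P-matrix linear complementarity problem, smoothing approximation, partial Clarke gradient, stationary Nash equilibrium.

## 1 Introduction

In a multi-leader-follower game, several leaders compete while anticipating the reaction of a common group of followers. When this reaction is described by a complementarity system, one obtains an equilibrium problem with equilibrium constraints (EPEC). If the system has a unique solution $y(x)$ for each tuple $x$ of leaders' strategies, substitution of $y(x)$ leaves a Nash equilibrium problem (NEP). Its costs are in general nonsmooth and nonconvex, so one looks for points at which every player satisfies a first-order condition.

Building on work of Chen and Fukushima [2] for one leader, Hu and Fukushima [13] treated a shared P-matrix linear complementarity problem (LCP) by means of the Fischer-Burmeister smoothing $y_\mu$ of $y$. Their main theorem [13, Theorem 5.1] says that an accumulation point $\bar x$ of stationary Nash equilibria of the smoothed games is a Clarke (C-) stationary Nash equilibrium. For regular costs it is Bouligand (B-) stationary [13, Theorem 5.4]. Besides boundedness and a constraint qualification, both results assume condition (9) of [13], which is used there in the following form for a sequence $\mu_k\downarrow0$:

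**(H)** For every player $\nu$ and every sequence $x^k\to\bar x$ of differentiability points of $y$, all accumulation points of $\nabla_{x^\nu}y_{\mu_k}(x^k)$ lie in the partial Clarke Jacobian $\partial_{x^\nu}y(\bar x)$.

Hori, Tsuyuguchi and Fukuda [12] carried this approach over to followers with nonlinear convex constraints. Other developments concern quadratic games with an explicit response [10], monotone or potential games [7, 19], and a single leader under a Jacobian consistency assumption [3]. However, no solvable approximation scheme can reach C-stationary Nash equilibria for all P-matrix data, because they need not exist (Example 6.1). The difficulty is that a player's partial Clarke gradient is not outer semicontinuous in the rivals' strategies.

An unconditional substitute comes from smoothing by averaging [9]. It leads to a first-order condition in which limits of partial gradients at neighboring points are collected and then convexified. Existence results of this convexified kind go back to Kassay, Kolumbán and Páles [14]. The convex hull loses information. In Example 6.3, equilibria of the averaged games converge to an interior point, although all partial Clarke gradients of one player, at all points, are bounded away from zero.

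In this paper we dispense with both (H) and the convex hull. For continuously differentiable costs and closed convex strategy sets, we construct fixed point problems that are solvable whenever the strategy sets are bounded. With almost any auxiliary directions and the parameter rule (7), their solutions accumulate only at *asymptotically C-stationary* Nash equilibria (Theorem 4.1). These points are C-stationary under (H) (Theorem 4.3). They are B-stationary under regularity alone (Theorem 4.5). We also prove that asymptotically C-stationary equilibria exist for arbitrary locally Lipschitz costs on compact convex strategy sets (Theorem 5.1). We know of no earlier existence theorem of this generality that avoids convexification. Our approximating problems differ from those of [13] and are more expensive. Some change is unavoidable, since the above conclusions fail for the smoothed games of [13] (Example 6.2).

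The main idea is to compose descent steps for several approximations of a cost. Averaged descent directions can cancel. Successive descent steps cannot, because all of them lower nearly the same function. Composition of local deformations is a tool of nonsmooth critical point theory [5], and the use of a fixed point of an improvement map goes back to Nash [16]. Our common perturbation of all strategies recalls Selten's trembles [18]. Sampling at shifted points, only a few of which can be ill placed, is used in [8]. For a single function, the gap between small convex combinations of gradients and nearness to an approximately stationary point is stressed in [15].

Section 2 contains definitions and a lemma on cycles of gradient steps. Section 3 describes the EPEC and its approximation, and Section 4 proves convergence. Section 5 treats Lipschitz costs. Examples are given in Section 6 and final remarks in Section 7.

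Notations: For $F:R^n\to R^m$, $\nabla F(x)$ is the $n\times m$ transposed Jacobian. The symbol $\partial_{x^\nu}$ denotes the Clarke gradient or Jacobian [4] in $x^\nu$, the other variables being fixed. For a closed convex set $U$, $\mathcal N(u;U)$ and $\mathcal T(u;U)$ are the normal and tangent cones and $\Pi_U$ is the Euclidean projection. We write $t_+=\max\{t,0\}$.

## 2 Preliminaries

### 2.1 Stationary Nash Equilibria

Player $\nu=1,\dots,N$ chooses $x^\nu$ in a nonempty closed convex set $X^\nu\subseteq R^{n_\nu}$ and has a locally Lipschitz cost $\Theta_\nu:R^n\to R$, where $n=\sum_\nu n_\nu$. We write $x=(x^\nu,x^{-\nu})$ and $X=\prod_\nu X^\nu$. For $x\in X$, put
$$r_\nu(x)=\operatorname{dist}\bigl(0,\ \partial_{x^\nu}\Theta_\nu(x)+\mathcal N(x^\nu;X^\nu)\bigr).$$

A point $x\in X$ is a *C-stationary Nash equilibrium* if $r_\nu(x)=0$ for all $\nu$. Under the Mangasarian-Fromovitz constraint qualification, this is the Karush-Kuhn-Tucker system used in [13]. It is a *B-stationary Nash equilibrium* if the directional derivatives in the own variables satisfy $\Theta'_\nu(x;d)\ge0$ for all $d\in\mathcal T(x^\nu;X^\nu)$ and all $\nu$.

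**Definition 2.1.** A point $\bar x\in X$ is an *asymptotically C-stationary (AC-stationary) Nash equilibrium* if there is a sequence $z^k\to\bar x$ in $R^n$ such that, for each $\nu$, there are $u^{\nu,k}\to\bar x^\nu$ and
$$\xi^{\nu,k}\in\partial_{x^\nu}\Theta_\nu(u^{\nu,k},z^{-\nu,k})\quad\text{with}\quad \xi^{\nu,k}\to\xi^\nu\in-\mathcal N(\bar x^\nu;X^\nu).$$

The sequence $z^k$ is the same for all players. If it is constant, the definition reduces to C-stationarity, since the Clarke gradient of a fixed function has a closed graph.

### 2.2 Cycles of Projected Gradient Steps

A *phase* for a function $f$ on $U$, with step size $\tau$ and length $T$, consists of $T$ applications of the map $u\mapsto\Pi_U(u-\tau\nabla f(u))$.

**Lemma 2.2.** *Let $U$ be closed and convex and let $f:U\to R$. Let $f_1,\dots,f_J$ have $\Lambda$-Lipschitz gradients on $U$ and satisfy $|f_j-f|\le\eta$ on $U$. Starting at $u^0\in U$, perform successive phases of length $T$ for $f_1,\dots,f_J$, with step sizes $0<\tau_j\le\tau\le1/\Lambda$. Suppose that the last iterate $u^e$ satisfies $f(u^0)-f(u^e)\le\eta$, and put $\delta=T\tau$. Then:*

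*(a) all iterates lie within distance $J\sqrt{6\eta\delta}$ of $u^0$;*

*(b) if $\tau_j=\tau$, then phase $j$ contains a step from $u'$ to $u''$ such that, for some $\zeta\in\mathcal N(u'';U)$,*
$$\|\nabla f_j(u')+\zeta\|=\|u'-u''\|/\tau\le\sqrt{6J\eta/\delta}.$$

*Proof.* For a step from $u'$ to $u''$ in phase $j$, put $s=(u'-u'')/\tau_j$. By the characterization of the projection, $\zeta=s-\nabla f_j(u')$ belongs to $\mathcal N(u'';U)$. Hence $\nabla f_j(u')^\top(u'-u'')\ge\tau_j\|s\|^2$, and
$$f_j(u'')\le f_j(u')-\tau_j\|s\|^2+\tfrac12\Lambda\tau_j^2\|s\|^2\le f_j(u')-\tfrac12\tau_j\|s\|^2 .$$
The decrease of $f_j$ over phase $j$ exceeds that of $f$ by at most $2\eta$. The decreases of $f$ add up to at most $\eta$. Summing over all $JT$ steps gives
$$\sum\tau_j\|s\|^2\le2(2J+1)\eta\le6J\eta .$$
Statement (b) follows by choosing the step of phase $j$ with the smallest $\|s\|$. By the Cauchy-Schwarz inequality, the length $\sum\tau_j\|s\|$ of the whole path is at most $\sqrt{J\delta}\sqrt{6J\eta}$, which proves (a). $\square$

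### 2.3 Parametric P-Matrix Linear Complementarity Problem

Let $M\in R^{m\times m}$ be a P-matrix, that is, a matrix with positive principal minors. Let $K\in R^{m\times n}$ and $q\in R^m$ be arbitrary. For each $x$, the system
$$y\ge0,\quad w=My+Kx+q\ge0,\quad y^\top w=0\tag{1}$$
has a unique solution $y(x)$ [6].

For $\alpha\subseteq\{1,\dots,m\}$, let $(y^\alpha(x),w^\alpha(x))$ solve $w=My+Kx+q$ with $w_i=0$ for $i\in\alpha$ and $y_i=0$ for $i\notin\alpha$. These maps are affine. Put
$$a^\alpha=y^\alpha+w^\alpha,\qquad P_\alpha=\{x\mid a^\alpha(x)\ge0\}.$$
The polyhedra $P_\alpha$ cover $R^n$, and $y=y^\alpha$ on $P_\alpha$. Thus $y$ is Lipschitz, with a constant that we call $\gamma$.

When a player $\nu$ is fixed, we abbreviate $(x^\nu,x^{-\nu})$ as $(u,v)$ and put $P_\alpha(v)=\{u\mid(u,v)\in P_\alpha\}$. The formula for the Clarke Jacobian of a piecewise affine map [17] reads
$$\partial_uy(u,v)=\operatorname{conv}\{\nabla_uy^\alpha\mid u\in P_\alpha(v),\ \operatorname{int}P_\alpha(v)\ne\emptyset\}.\tag{2}$$
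In particular, $\partial_uy$ takes only finitely many values.

The Fischer-Burmeister smoothing $y_\mu(x)$ is obtained by replacing $y^\top w=0$ in (1) with $y_iw_i=\mu^2$ for all $i$. It is continuously differentiable, its Jacobians are bounded uniformly in $x$ and $\mu$, and $y_\mu\to y$ uniformly as $\mu\downarrow0$ [2]. We need it only for comparison with [13].

## 3 Equilibrium Problem with Shared P-Matrix Constraints and Its Cyclic Approximation

In our EPEC, player $\nu$ minimizes a continuously differentiable function $\theta_\nu(x,y)$ over $(x^\nu,y)$, subject to $x^\nu\in X^\nu$ and (1). As in [13], we pass to the NEP with the reduced costs $\Theta_\nu(x)=\theta_\nu(x,y(x))$. Define the continuous maps
$$g^\nu(x)=\nabla_{x^\nu}\theta_\nu(x,y(x)),\qquad c^\nu(x)=\nabla_y\theta_\nu(x,y(x)).$$
The chain rule [4, Theorem 2.6.6] gives
$$\partial_{x^\nu}\Theta_\nu(x)=g^\nu(x)+\partial_{x^\nu}y(x)\,c^\nu(x).\tag{3}$$

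We first smooth $y$ in the variables of one player. Let $\mathcal A_\nu$ be the finite set of those components $a$ of the maps $a^\alpha$ for which $\nabla_ua\ne0$. Choose a unit vector $p^\nu\in R^{n_\nu}$ such that
$$(\nabla_ua)^\top p^\nu\ne0\quad\text{for all }a\in\mathcal A_\nu.\tag{4}$$
This excludes finitely many hyperplanes. For $\mu>0$, define the one-dimensional Steklov average
$$\hat y_{\nu,\mu}(u,v)=\frac1\mu\int_0^\mu y(u+tp^\nu,v)\,dt.$$
It can be evaluated exactly by solving a parametric LCP along a segment.

Call $(u,v)$ *ordinary* if no member of $\mathcal A_\nu$ vanishes there. If $(u,v)\in P_\alpha$ is ordinary, then $u\in\operatorname{int}P_\alpha(v)$, because the components of $a^\alpha$ outside $\mathcal A_\nu$ do not depend on $u$. Hence $\nabla_uy(u,v)=\nabla_uy^\alpha$.

**Lemma 3.1.** *We have $\|\hat y_{\nu,\mu}-y\|\le\gamma\mu$ and*
$$\nabla_u\hat y_{\nu,\mu}(u,v)=\frac1\mu\int_0^\mu\nabla_uy(u+tp^\nu,v)\,dt.\tag{5}$$
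*This matrix is continuous in $(u,v)$. It is Lipschitz in $u$ with constant $\Lambda_0/\mu$, where $\Lambda_0$ is independent of $v$ and $\mu$.*

*Proof.* The first estimate is immediate. By (4), the point $(u+tp^\nu,v)$ is ordinary for all but finitely many $t$. Thus (5) follows by dominated convergence.

Compare the integrands in (5) for $u$ and $u'$. They coincide at $t$ unless some $a\in\mathcal A_\nu$ vanishes on the segment between $(u+tp^\nu,v)$ and $(u'+tp^\nu,v)$. In that case $|a(u+tp^\nu,v)|\le\|\nabla_ua\|\|u-u'\|$. Such $t$ form a set of measure at most
$$2\|u-u'\|\sum_{a\in\mathcal A_\nu}\frac{\|\nabla_ua\|}{|(\nabla_ua)^\top p^\nu|}.$$
The integrands have norm at most $\gamma$, so the Lipschitz estimate follows.

By this estimate, the difference quotients of $\hat y_{\nu,\mu}$ in $u$ converge to the partial derivatives uniformly in $(u,v)$. The quotients are continuous, and so are their limits. $\square$

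For most strategies of the rivals, the smoothed Jacobian lies exactly in the partial Clarke Jacobian at a single nearby point.

**Lemma 3.2.** *There are a finite set $\mathcal E$ of nonzero affine functions on $R^n$ and a constant $\kappa>0$ with the following property. If $|e(z)|>\kappa\mu$ for all $e\in\mathcal E$, then for every $\nu$ and every $u\in R^{n_\nu}$ there is $\tilde u$ with*
$$\|\tilde u-u\|\le\kappa\mu,\qquad\nabla_u\hat y_{\nu,\mu}(u,z^{-\nu})\in\partial_uy(\tilde u,z^{-\nu}).$$

*Proof.* For a player $\nu$ and a nonempty family $\mathcal F$ of index sets, write the system $a^\alpha(u,v)\ge0$, $\alpha\in\mathcal F$, as
$$Au+\ell(v)\ge0,\tag{6}$$
where $\ell$ is affine. By Farkas' lemma, (6) is solvable in $u$ if and only if $\pi^\top\ell(v)\ge0$ for every vertex $\pi$ of the possibly empty polytope $\{\pi\ge0\mid A^\top\pi=0,\ \sum_i\pi_i=1\}$. Let $\mathcal E$ consist of those functions $x\mapsto\pi^\top\ell(x^{-\nu})$, over all $\nu$, $\mathcal F$ and $\pi$, that do not vanish identically.

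By Hoffman's bound [11], there is $H\ge1$, depending only on the finitely many matrices $A$, with this property: if (6) is solvable, then the distance from any $u$ to its solution set is at most $H$ times the largest constraint violation at $u$. Let $\kappa_1>0$ bound the norms of the rows of these matrices, and put $\kappa=H\kappa_1$.

Now let $z$, $\nu$ and $u$ be as in the statement, and put $v=z^{-\nu}$. Let $\mathcal F$ consist of the sets $\alpha$ for which $P_\alpha$ contains an ordinary point $(u+tp^\nu,v)$ with $0\le t\le\mu$. Every component of $Au+\ell(v)$ is at least $-\kappa_1\mu$. Therefore
$$\pi^\top\ell(v)=\pi^\top(Au+\ell(v))\ge-\kappa\mu$$
for each vertex $\pi$. By hypothesis, this number is zero or exceeds $\kappa\mu$ in absolute value, so it is nonnegative. Hence (6) has a solution $\tilde u$ within distance $\kappa\mu$ of $u$.

Each $P_\alpha(v)$ with $\alpha\in\mathcal F$ contains $\tilde u$ and has nonempty interior. By (5), the smoothed Jacobian is a convex combination of the corresponding matrices $\nabla_uy^\alpha$. The assertion follows from (2). $\square$

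The hypothesis of Lemma 3.2 may fail at a given point, but it cannot fail at all of $n+1$ suitable translates when $\mu$ is small compared with their spacing.

**Lemma 3.3.** *Let $b_0=0$. For all $(b_1,\dots,b_n)\in(R^n)^n$ outside finitely many hyperplanes, there are $\kappa',h_0>0$ with the following property. For every $x\in R^n$ and $0<h\le h_0$, some $j\in\{0,\dots,n\}$ satisfies*
$$|e(x+hb_j)|\ge\kappa'h\quad\text{for all }e\in\mathcal E.$$

*Proof.* Nonzero constant functions satisfy the inequality for small $h$, so we disregard them. For each tuple $(e_0,\dots,e_n)$ of nonconstant members of $\mathcal E$, repetitions allowed, fix $\beta$ with $\sum_j|\beta_j|=1$ and $\sum_j\beta_j\nabla e_j=0$. Then
$$\sum_j\beta_je_j(x+hb_j)=s_0+hs_1,\qquad s_0=\sum_j\beta_je_j(0),\quad s_1=\sum_j\beta_j\nabla e_j^\top b_j .$$
At least two $\beta_j$ are nonzero, so $s_1$ is a nonzero linear form in $(b_1,\dots,b_n)$. Exclude the kernels of these finitely many forms, and let $\kappa'$ be the least of the numbers $|s_1|$ (or $\kappa'=1$ if there is no tuple).

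For small $h$ we have $|s_0+hs_1|\ge h|s_1|$, whether or not $s_0=0$. Thus $\max_j|e_j(x+hb_j)|\ge\kappa'h$ for every tuple and every $x$. If each $j$ had a function $e_j$ violating the asserted inequality, these functions would form a tuple contradicting this bound. $\square$

We call the directions $p^\nu$ and $b_j$ *admissible* if they satisfy (4) and the conclusion of Lemma 3.3. Almost every choice is admissible, and admissibility does not depend on the costs or the strategy sets. Choose positive numbers $h_k,\mu_k,\tau_k$ and positive integers $T_k$ such that
$$h_k\to0,\qquad\frac{\mu_k}{h_k}\to0,\qquad\frac{\tau_k}{\mu_k}\to0,\qquad\frac{h_k}{T_k\tau_k}\to0,\qquad T_k\tau_k\le1.\tag{7}$$
An example is $h_k=k^{-1}$, $\mu_k=k^{-2}$, $\tau_k=k^{-3}$, $T_k=k^3$.

For $x\in X$, player $\nu$ forms the $n+1$ models
$$f^k_{\nu,j}(u;x)=g^\nu(x)^\top u+c^\nu(x)^\top\hat y_{\nu,\mu_k}\bigl(u,\ x^{-\nu}+h_kb_j^{-\nu}\bigr),\qquad j=0,\dots,n.$$
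Starting at $u=x^\nu$, the player performs one phase on $X^\nu$ for each model in turn, with step size $\tau_k$ and length $T_k$. Let $\Phi^\nu_k(x)$ be the last iterate, and put $\Phi_k=(\Phi_k^\nu)_{\nu=1}^N$.

**Definition 3.4.** A point $x\in X$ with $\Phi_k(x)=x$ is a *cyclic equilibrium* of stage $k$.

With one model and one step, the equation $\Phi_k(x)=x$ would be the usual first-order condition for the smoothed models. A cyclic equilibrium only requires each player to return to the starting point, as in the cycles of periodic projections [1]. A C-stationary Nash equilibrium near which $y$ is affine is a cyclic equilibrium for all large $k$, since then no step moves.

**Proposition 3.5.** *If $X$ is bounded, a cyclic equilibrium exists at every stage.*

*Proof.* By Lemma 3.1, $\nabla_uf^k_{\nu,j}(u;x)$ is continuous in $(u,x)$. Hence $\Phi_k$ maps $X$ continuously into itself, and Brouwer's theorem applies. $\square$

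## 4 Convergence to Stationary Nash Equilibria

Throughout this section, the directions are admissible and (7) holds. Our main result needs no condition on $K$ and $q$, and it allows inexact cyclic equilibria.

**Theorem 4.1.** *Let $x^k\in X$ satisfy $\|\Phi_k(x^k)-x^k\|\le h_k$, and let $\bar x$ be an accumulation point of $\{x^k\}$. Then there are matrices $V^\nu$ and, along a subsequence, points $z^k\to\bar x$ and $u^{\nu,k}\to\bar x^\nu$ such that, for every $\nu$,*
$$V^\nu\in\partial_{x^\nu}y(u^{\nu,k},z^{-\nu,k})\quad\text{for all }k\text{ in the subsequence},\tag{8}$$
$$0\in g^\nu(\bar x)+V^\nu c^\nu(\bar x)+\mathcal N(\bar x^\nu;X^\nu).\tag{9}$$
*In particular, $\bar x$ is an AC-stationary Nash equilibrium.*

*Proof.* Pass to a subsequence with $x^k\to\bar x$. Since $\mu_k/h_k\to0$, Lemma 3.3 provides, for large $k$, an index $j_k$ such that
$$z^k=x^k+h_kb_{j_k}$$
satisfies the hypothesis of Lemma 3.2 with $\mu=\mu_k$. This index serves all players, and $z^k\to\bar x$.

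Fix $\nu$ and put
$$f^k(u)=g^\nu(x^k)^\top u+c^\nu(x^k)^\top y(u,x^{-\nu,k}).$$
The vectors $g^\nu(x^k)$ and $c^\nu(x^k)$ are bounded. By Lemma 3.1 and the Lipschitz continuity of $y$, there is a constant $C$ such that, for large $k$ and all $j$,
$$|f^k_{\nu,j}(\cdot\,;x^k)-f^k|\le Ch_k,\qquad f^k(x^{\nu,k})-f^k(\Phi_k^\nu(x^k))\le Ch_k,$$
and the gradient of $f^k_{\nu,j}(\cdot\,;x^k)$ is $(C/\mu_k)$-Lipschitz. By (7), $\tau_k\le\mu_k/C$ for large $k$.

Hence Lemma 2.2 applies with $J=n+1$, $\eta=Ch_k$ and $\delta=T_k\tau_k$. By (7), both bounds in that lemma tend to zero. Applying part (b) to the model with index $j_k$, we obtain points $u'_k,u''_k\to\bar x^\nu$ and vectors $\zeta^k\in\mathcal N(u_k'';X^\nu)$ with
$$g^\nu(x^k)+V^{\nu,k}c^\nu(x^k)+\zeta^k\to0,\qquad V^{\nu,k}=\nabla_u\hat y_{\nu,\mu_k}(u'_k,z^{-\nu,k}).\tag{10}$$
By Lemma 3.2, there is $u^{\nu,k}$ within distance $\kappa\mu_k$ of $u'_k$ such that $V^{\nu,k}\in\partial_{x^\nu}y(u^{\nu,k},z^{-\nu,k})$.

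By (2), only finitely many polytopes occur on the right-hand side. Pass to a further subsequence along which, for every $\nu$, this polytope is constant and $V^{\nu,k}$ converges to some $V^\nu$. Then (8) holds. By (10), $\zeta^k$ converges, and its limit lies in $\mathcal N(\bar x^\nu;X^\nu)$ because the normal cone map has a closed graph. This proves (9).

Finally, put $\tilde x^k=(u^{\nu,k},z^{-\nu,k})$. By (3) and (8), the vector $\xi^{\nu,k}=g^\nu(\tilde x^k)+V^\nu c^\nu(\tilde x^k)$ belongs to $\partial_{x^\nu}\Theta_\nu(\tilde x^k)$. By (9), its limit belongs to $-\mathcal N(\bar x^\nu;X^\nu)$. $\square$

We next recover the conclusion of [13, Theorem 5.1]. The map $\partial_{x^\nu}\Theta_\nu$ is *outer semicontinuous* at $\bar x$ if $x^k\to\bar x$, $\xi^k\in\partial_{x^\nu}\Theta_\nu(x^k)$ and $\xi^k\to\xi$ imply $\xi\in\partial_{x^\nu}\Theta_\nu(\bar x)$.

**Lemma 4.2.** *If (H) holds at $\bar x$, then each $\partial_{x^\nu}\Theta_\nu$ is outer semicontinuous at $\bar x$.*

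*Proof.* In this proof, $\mu_k$ denotes the sequence in (H). Fix $\nu$ and $\varepsilon>0$, and let $S$ be the closed $\varepsilon$-neighborhood of $\partial_uy(\bar x)$. This set is convex.

There is an open ball $W$ about $\bar x$ such that $\nabla_uy_{\mu_k}(x)\in S$ for all $x\in W$ and all large $k$. Otherwise the inclusion would fail, for infinitely many $k$, at points tending to $\bar x$. By continuity of $\nabla y_{\mu_k}$, these points could be chosen in the dense set where $y$ is differentiable. Since the Jacobians are bounded, this would contradict (H).

Let $(u,v)\in W$ and let $\alpha$ occur in (2). There is a ball $B\subseteq P_\alpha(v)$ with $B\times\{v\}\subseteq W$. By uniform convergence and the divergence theorem, the mean of $\nabla_uy_{\mu_k}(\cdot,v)$ over $B$ tends to $\nabla_uy^\alpha$. Thus $\nabla_uy^\alpha\in S$, and (2) gives $\partial_uy(x)\subseteq S$ on $W$. Since $\varepsilon$ is arbitrary, the assertion follows from (3). $\square$

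**Theorem 4.3.** *Let $\bar x$ be as in Theorem 4.1. If each $\partial_{x^\nu}\Theta_\nu$ is outer semicontinuous at $\bar x$, in particular if (H) holds there, then $\bar x$ is a C-stationary Nash equilibrium.*

*Proof.* By outer semicontinuity, the vectors $\xi^\nu$ of Definition 2.1 belong to $\partial_{x^\nu}\Theta_\nu(\bar x)$. Lemma 4.2 covers the case (H). $\square$

We say that $\Theta_\nu$ is *regular in $x^\nu$* at $x$ if
$$\Theta_\nu'(x;d)=\max\{\xi^\top d\mid\xi\in\partial_{x^\nu}\Theta_\nu(x)\}\quad\text{for all }d\in R^{n_\nu}.$$
Theorem 5.4 of [13] assumes this at every point, together with (H). Although regularity concerns fixed strategies of the rivals, the piecewise structure of $y$ makes it control limits in all variables.

**Lemma 4.4.** *Suppose that $\Theta_\nu$ is regular in $x^\nu$ at every point near $\bar x$. If $\tilde x^k\to\bar x$, $\xi^k\in\partial_{x^\nu}\Theta_\nu(\tilde x^k)$ and $\xi^k\to\xi$, then $\xi^\top d\le\Theta'_\nu(\bar x;d)$ for all $d\in R^{n_\nu}$.*

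*Proof.* We identify $d$ with the vector $(d,0)\in R^n$. The functions $\Theta^\alpha(x)=\theta_\nu(x,y^\alpha(x))$ are continuously differentiable. For every $x$, some $P_\alpha$ contains $x+td$ for all small $t\ge0$, and then
$$\Theta'_\nu(x;d)=\nabla_{x^\nu}\Theta^\alpha(x)^\top d.\tag{11}$$

Suppose that $\Theta'_\nu(\bar x;d)<\xi^\top d$. Choose $s$ strictly between these numbers and different from all the numbers $\nabla_{x^\nu}\Theta^\alpha(\bar x)^\top d$. By (11) and continuity, there is an open ball $W$ about $\bar x$ on which regularity holds and $\Theta'_\nu(\cdot\,;d)\ne s$. Fix $t_0>0$ with $\bar x+t_0d\in W$ and $\Theta_\nu(\bar x+t_0d)-\Theta_\nu(\bar x)<st_0$.

For large $k$, the segment from $\tilde x^k$ to $\tilde x^k+t_0d$ lies in $W$, and the function
$$\varphi(t)=\Theta_\nu(\tilde x^k+td)-st$$
satisfies $\varphi(t_0)<\varphi(0)$. By regularity, its right derivative at $0$ is at least $(\xi^k)^\top d-s>0$. Hence $\varphi$ attains its maximum over $[0,t_0]$ at an interior point $t^*$.

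At $x^*=\tilde x^k+t^*d$ we therefore have $\Theta'_\nu(x^*;d)\le s$ and $\Theta'_\nu(x^*;-d)\le-s$. By regularity, the sum of these two derivatives is nonnegative. Thus $\Theta'_\nu(x^*;d)=s$, contrary to the choice of $W$. $\square$

**Theorem 4.5.** *Let $\bar x$ be as in Theorem 4.1. If each $\Theta_\nu$ is regular in $x^\nu$ at every point near $\bar x$, then $\bar x$ is a B-stationary Nash equilibrium. If each $\Theta_\nu$ is convex in $x^\nu$ for all $x^{-\nu}$, then $\bar x$ is a global Nash equilibrium.*

*Proof.* Let $\xi^\nu$ be as in Definition 2.1. For $d\in\mathcal T(\bar x^\nu;X^\nu)$, Lemma 4.4 gives $\Theta'_\nu(\bar x;d)\ge(\xi^\nu)^\top d\ge0$. Finite convex functions are regular, and their B-stationary points over convex sets are global minimizers. $\square$

## 5 Approximate Stationary Nash Equilibria for Lipschitz Costs

We now drop the complementarity structure. Let $X$ be compact and let the $\Theta_\nu$ be arbitrary locally Lipschitz functions. This covers every lower level problem whose response is single-valued and locally Lipschitz. The price is that we no longer have an explicit rule such as (7).

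Call $z\in X$ an *$\varepsilon$-C-stationary Nash equilibrium* if, for each $\nu$, there is $u^\nu\in X^\nu$ with
$$\|u^\nu-z^\nu\|\le\varepsilon,\qquad r_\nu(u^\nu,z^{-\nu})\le\varepsilon.\tag{12}$$
The rivals' strategies are not perturbed in (12), and the Clarke gradient is taken at one point.

Let $L$ be a Lipschitz constant of all $\Theta_\nu$ on the closed unit neighborhood of $X$. Given $\varepsilon>0$, choose $h\in(0,1]$ such that
$$h+\rho\le\varepsilon,\qquad\text{where }\rho=5^n\sqrt{18Lh}.$$
Let $\{z_j\}$ be a maximal subset of $X$ with mutual distances at least $h$. It is finite. Put
$$\lambda_j(x)=\min\{1,\ (2-\|x-z_j\|/h)_+\}.$$
Every $x\in X$ lies within distance $h$ of some $z_j$, and then $\lambda_j(x)=1$. Comparing the volumes of balls of radii $h/2$ and $5h/2$ shows that at most $5^n$ of the numbers $\lambda_j(x)$ are positive.

Let $0<\mu_k\le h$ and $\mu_k\to0$. Let $f^k_{\nu,j}$ be the convolution of $\Theta_\nu(\cdot,z_j^{-\nu})$ with a smooth probability density supported in the ball of radius $\mu_k$ about the origin. We use the standard consistency property of mollifiers [9]: for fixed $j$ and $u_k\to u$,
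$$\text{all accumulation points of }\nabla f^k_{\nu,j}(u_k)\text{ lie in }\partial_{x^\nu}\Theta_\nu(u,z_j^{-\nu}).\tag{13}$$
Choose an integer $T_k\ge k$ that is a Lipschitz constant of all $\nabla f^k_{\nu,j}$ on $X^\nu$. Starting at $x^\nu$, perform one phase on $X^\nu$ for each $f^k_{\nu,j}$ in the order of $j$, with step size $\lambda_j(x)/T_k$ and length $T_k$. Denote the last iterate by $\Psi^\nu_k(x)$, and put $\Psi_k=(\Psi_k^\nu)_{\nu=1}^N$.

**Theorem 5.1.** *Let the strategy sets be nonempty, compact and convex, and let the costs be locally Lipschitz. Each $\Psi_k$ has a fixed point. For all large $k$, every fixed point lies within distance $h$ of an $\varepsilon$-C-stationary Nash equilibrium.*

*Consequently, $\varepsilon$-C-stationary Nash equilibria exist for every $\varepsilon>0$. Their accumulation points as $\varepsilon\downarrow0$ are AC-stationary, so an AC-stationary Nash equilibrium exists.*

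*Proof.* The map $\Psi_k:X\to X$ is continuous, so it has a fixed point.

Suppose that the second assertion fails for fixed points $x^k$ along a subsequence. We may assume that $\|x^k-z_j\|\le h$ for one fixed index $j$. It suffices to show that $z_j$ is $\varepsilon$-C-stationary.

Fix $\nu$. Phases with step size zero do not move the iterate. For each of the at most $5^n$ other indices $i$, we have $\|x^k-z_i\|<2h$, and hence
$$|f^k_{\nu,i}-\Theta_\nu(\cdot,x^{-\nu,k})|\le L\mu_k+2Lh\le3Lh\quad\text{on }X^\nu .$$
Apply Lemma 2.2 with $\eta=3Lh$, $\tau=1/T_k$ and $\delta=1$. Since $\lambda_j(x^k)=1$, we obtain $u'_k,u''_k\in X^\nu$ and $\zeta^k\in\mathcal N(u''_k;X^\nu)$ with
$$\|u'_k-x^{\nu,k}\|\le\rho,\qquad\|u'_k-u''_k\|\le\rho/T_k,\qquad\|\nabla f^k_{\nu,j}(u'_k)+\zeta^k\|\le\rho .$$
The gradients have norm at most $L$. Along a subsequence, $u'_k$ and $u''_k$ therefore tend to a common limit $u^\nu$, and both $\nabla f^k_{\nu,j}(u'_k)$ and $\zeta^k$ converge. By (13) and the closedness of the normal cone map, $r_\nu(u^\nu,z_j^{-\nu})\le\rho$. Also $\|u^\nu-z_j^\nu\|\le\rho+h$. Thus (12) holds at $z_j$ for every $\nu$.

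For the last assertion, let $z^k\to\bar x$ satisfy (12) with $\varepsilon_k\to0$ and points $u^{\nu,k}$. There are $\xi^{\nu,k}\in\partial_{x^\nu}\Theta_\nu(u^{\nu,k},z^{-\nu,k})$ and $\zeta^{\nu,k}\in\mathcal N(u^{\nu,k};X^\nu)$ whose sum tends to zero. Since $\|\xi^{\nu,k}\|\le L$, a subsequence satisfies Definition 2.1. $\square$

Because (12) involves no convex combination of gradients from different points, it can be combined with an inequality of gradient dominance type, without any convexity of the costs.

**Corollary 5.2.** *In the setting of Theorem 5.1, suppose that there is a nondecreasing function $\omega$, with $\omega(t)\to0$ as $t\downarrow0$, such that*
$$\Theta_\nu(x)-\min_{u\in X^\nu}\Theta_\nu(u,x^{-\nu})\le\omega(r_\nu(x))\quad\text{for all }x\in X\text{ and all }\nu .$$
*Then every accumulation point of $\varepsilon$-C-stationary Nash equilibria, as $\varepsilon\downarrow0$, is a global Nash equilibrium.*

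*Proof.* By (12), $\Theta_\nu(u^\nu,z^{-\nu})\le\Theta_\nu(u,z^{-\nu})+\omega(\varepsilon)$ for all $u\in X^\nu$. Pass to the limit. $\square$

## 6 Illustrative Examples

The first example shows that the conclusions of Theorems 4.1 and 5.1 cannot be strengthened to C-stationarity.

**Example 6.1.** Let $X^1=[0,1]$, $X^2=[0,2]$, $M=I$ and $q=0$, with $K$ chosen so that
$$y(x)=\bigl((x^1)_+,\ (x^1-x^2)_+,\ (x^2-2x^1)_+\bigr).$$
Take $\theta_1=y_1-y_2-x^1/2$ and $\theta_2=2y_3-x^2+2x^1$. Then $\Theta_2=|x^2-2x^1|$. For $x\in X$ there are three cases.

- If $x^2\ne2x^1$, then $r_2(x)=1$.
- If $x^2=2x^1>0$, then $\Theta_1=x^1/2$ near $x$, and $r_1(x)=1/2$.
- If $x=0$, then $\Theta_1(u,0)=-u/2$ for all $u$, and $r_1(x)=1/2$.

Thus $\max_\nu r_\nu\ge1/2$ on $X$. One can therefore neither require $z^k=\bar x$ in Definition 2.1 nor require $u^\nu=z^\nu$ in (12). The origin is AC-stationary, with $z^k=(1/k,2/k)$, $u^{1,k}=0$, $u^{2,k}=2/k$ and $\xi^{\nu,k}=0$.

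The second example shows that Theorems 4.1 and 4.5 fail for the smoothed games of [13].

**Example 6.2.** Let $X^1=X^2=[-1,1]$, $M=I$ and $y(x)=(\sigma_+,(2\sigma)_+)$, where $\sigma=x^1+x^2$. Take $\theta_1=2y_1-y_2+x^1/5$ and $\theta_2=(x^2)^2$. Then $\Theta_1=x^1/5$, so both reduced costs are smooth and convex. The only AC-stationary point is the Nash equilibrium $(-1,0)$, and the cyclic equilibria converge to it by Theorem 4.1.

With $y_\mu$ in place of $y$, the first cost becomes
$$\sqrt{\sigma^2+4\mu^2}-\sqrt{\sigma^2+\mu^2}+x^1/5.$$
Its derivative in $x^1$ at $(\mu t,0)$ is
$$\frac t{\sqrt{t^2+4}}-\frac t{\sqrt{t^2+1}}+\frac15 .$$
This is positive at $t=0$ and negative at $t=1$, so it has a zero $t^*\in(0,1)$. For $\mu\le1$, the points $(\mu t^*,0)$ are stationary Nash equilibria of the smoothed games. They converge to the origin, which is not stationary.

The last example shows that averaging in each player's own variables, which is consistent for every fixed strategy of the rivals, does not suffice either.

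**Example 6.3.** Player 1 chooses $u\in[-1,1]^2$ and player 2 chooses $v\in[-1,1]$. Put $\phi(u,v)=(\min\{u_1-v,\,u_2-v,\,v\})_+$ and
$$F(u,v)=\phi(u,v)+\phi(-u,v),\qquad\Theta_1=F-\frac{u_1-u_2}{32},\qquad\Theta_2=(v-u_2)^2 .$$
Since $\min\{a,b\}=a-(a-b)_+$, this game arises from (1) with a unit lower triangular matrix $M$.

For $v\le0$ we have $F=0$. For $v>0$, the two terms of $F(\cdot,v)$ have disjoint closed supports. One is nondecreasing in both coordinates and the other is nonincreasing in both. Hence $\partial_uF\subseteq R^2_+\cup(-R^2_+)$, and every element of $\partial_u\Theta_1$, at every point, has norm at least $1/32$. In particular, the origin is not AC-stationary.

Now average $F(\cdot,v)$ over the square $u+[-\mu,\mu]^2$. Suppose that $v>0$ and that the square contains $[-2v,2v]^2$. Within the square, $\partial F/\partial u_1$ equals $1$ on a set of area $v(\mu+u_2-3v/2)$ and $-1$ on a set of area $v(\mu-u_2-3v/2)$. It vanishes almost everywhere else. By symmetry, the gradient of the average is
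$$\frac v{2\mu^2}\,(u_2,\ u_1).$$
At $u=(-\mu/4,\mu/4)$ and $v=\mu/4$, this equals $(1/32,-1/32)$. Averaging $\Theta_2$ over $v+[-\mu,\mu]$ only adds a constant. These points are therefore stationary Nash equilibria of the averaged games, and they converge to the origin. By Theorem 4.1, cyclic equilibria cannot accumulate there.

## 7 Conclusions

For EPECs with a shared P-matrix LCP, continuously differentiable costs and compact convex strategy sets, we have constructed solvable approximating problems whose solutions accumulate only at AC-stationary Nash equilibria. With admissible directions and the rule (7), the two stationarity conclusions of [13] follow: C-stationarity under outer semicontinuity, which (H) implies, and B-stationarity under regularity alone. The same cyclic principle gives AC-stationary equilibria for all locally Lipschitz costs on compact convex strategy sets. We have not bounded the work needed to find a cyclic equilibrium, and an efficient implementation remains to be developed.
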